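\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\setlist[enumerate]{label=(\roman*),itemsep=0.3em}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\UE}{\mathrm{UE}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\law}{\mathcal L}
\newcommand{\ds}{\mathrm d_{\mathrm{sort}}}
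\newcommand{\Wass}{\mathsf W_1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title[Label-Invariant Inference on Growing Alphabets]{One Mechanism for Label-Invariant Inference on Growing Alphabets:\\
Approximate Simulation of Single-Message Shuffle and Local Protocols on I.I.D.\ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare mechanisms for inference from $n$ i.i.d.\ inputs on $d$ symbols in three models:
sequentially interactive channels with a pairwise $\chi^2$-budget, fully interactive pure local
privacy, and single-message $(\varepsilon,\delta)$ shuffle privacy. Each model has an effective
budget $\chi$. For shuffling it is $n\varepsilon^2/\log(1/\delta)$, and we assume $\varepsilon\le1$,
$\delta\le1/n$ and $\chi\ge1$. Fix $0<\kappa<1/4$, let $\chi\le n/\log n$, let $B=n\chi$ be large, and
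suppose that $\eta=B^{\kappa}(B^{-1/4}+\sqrt{d/B})\le1/2$. We prove that a single noninteractive
mechanism, unary encoding, approximately simulates every protocol in the model. The messages of
$K(\kappa)n$ users yield one synthetic sample on which every $n$-user protocol behaves as it would on
real data from a random population within sorted $\ell_1$ distance $\eta$ of the true one. The total
variation error is $1/B$, plus $O(n\delta)$ for shuffling. Thus unary encoding is optimal for all
label-invariant problems at once, up to a constant factor in users and the backward error $\eta$.
It is private over all neighboring datasets, while its shuffled competitors need only protect canonical
homogeneous pairs. For $d$ a power of two between $B^{1/2}$ and $B^{2/3}$, no permutation-equivariant
channel with comparable resources improves $\eta$ by more than a factor $B^{\kappa+o(1)}$.
As an application, we determine the minimax rate for the sorted distribution in all three models
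when $d\ge B^{1/3}$ and the rate is at most one (for shuffling, with $\chi$ large and $n\delta$ small).
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ users draw their inputs independently from an unknown distribution $\theta$ on $d$
symbols. Each sends one randomized message through a shuffler \cite{Bittau,Cheu}, and the analyst sees
the messages without their senders. Which randomizer should be used when $d$ grows with $n$?

Shvets \cite{Shvets} studies this question through the canonical neighboring experiment, in which one
user departs from an otherwise constant dataset. That experiment leads to the budget
\[
\chi_\ast(W)=\max_{a\ne b}\chi^2\bigl(W(\cdot\mid b)\,\|\,W(\cdot\mid a)\bigr).
\]
He proves that $\chi_\ast$ bounds the accuracy of frequency estimation. At low budget he also finds the best
permutation-equivariant channel for the quadratic risk of an unbiased estimator.

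On a large alphabet, the frequency vector often cannot be learned in $\ell_1$ at all. One then asks about
features that do not depend on the names of the symbols, such as the entropy, the distance from
uniformity, or the sorted list of probabilities. Each such question poses its own design problem.
Moreover, symmetric channels are not always best for symmetric questions: in uniformity testing,
a shared hash function gives a polynomial saving \cite{ACFT}.

We show that all these design problems have a common approximate solution. One fixed channel, unary
encoding, can reproduce the output of any other protocol, using a constant factor more users. The
reproduced output corresponds to a population that may differ slightly from the true one after
relabeling. Following numerical analysis, we call this difference the \emph{backward error}. For fixed
$\varepsilon\le 1$, $\delta=n^{-2}$ and $d\le n\log n$, the backward error in the shuffle model is
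$n^{-1/2+\kappa'}$ for any fixed $\kappa'>0$. In contrast, for $d\asymp n$ the sorted distribution cannot
be estimated to accuracy better than order $(\log n)^{-1/2}$, even without privacy. The simulation
therefore cannot work by first learning the population.

The results hold in three models, defined in Section~\ref{sec:model}. Each has an effective budget $\chi$.
Throughout this summary, $\chi\le n/\log n$ and $B=n\chi$ is sufficiently large. In the shuffle model,
$\chi=n\varepsilon^2/\log(1/\delta)$, and we assume $\varepsilon\le1$, $\delta\le1/n$ and $\chi\ge1$.

\subsection*{I. Privacy structure}

\smallskip\noindent
\textbf{(A) A common contamination bound} (Theorem~\ref{thm:budget}).
Replace each input by a fixed symbol with probability $u$. The law of the transcript is a polynomial
in $u$. In all three models its $\ell_1$ norm at \emph{complex} $u$ is at most $\exp(O(B)|u|^2)$.
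For shuffling this holds after a modification of size $O(n\delta u)$, and only one direction of
canonical privacy is needed.

\subsection*{II. Mechanism design}

\smallskip\noindent
\textbf{(B) Universal simulation} (Theorem~\ref{thm:main}, Corollary~\ref{cor:universal}).
Fix $0<\kappa<1/4$ and suppose that
\[
\eta=B^\kappa\bigl(B^{-1/4}+\sqrt{d/B}\bigr)\le\tfrac12 .
\]
From $K(\kappa)n$ unary messages we construct one synthetic sample that simulates every $n$-user protocol
in the model with backward error $\eta$. The total variation error is $1/B$, plus $18n\delta$ for shuffling.
Consequently, whatever label-invariant problem some protocol solves, unary encoding solves with these
losses and the same privacy parameters.

\smallskip\noindent
\textbf{(C) The backward error is necessary} (Theorem~\ref{thm:sharp}).
Let $d$ be a power of two with $B^{1/2}\le d\le B^{2/3}$. No permutation-equivariant channel with budget
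$O(\chi)$ and $O(n)$ users achieves such a simulation with backward error $o(\sqrt{d/(B\log d)})$.

\subsection*{III. Estimation bounds}

\smallskip\noindent
\textbf{(D) The sorted distribution} (Theorem~\ref{thm:rate}).
For $d\ge B^{1/3}$, the minimax sorted $\ell_1$ risk over all protocols and estimators has order
\[
\sqrt{\frac{d}{n\log n}}+\min\left\{\frac{d}{\sqrt{B\log B}},\ \frac{\sqrt d}{(B\log^3B)^{1/4}}\right\}
\]
whenever this quantity is at most one. For shuffling we also require that $\chi$ exceed an absolute
constant and that $n\delta\le1/100$. In this range, for fixed $\varepsilon$ and $\delta=n^{-2}$, one
shuffled message per user attains the nonprivate rate.

\smallskip
Apart from textbook facts, the simulation theorem is self-contained. The privacy of unary encoding uses
the amplification theorem of \cite{FMT}. Result (D) also uses the nonprivate rate of \cite{HJW} and a
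classical polynomial approximation theorem.

\paragraph{Scope and limitations.}
Inputs are i.i.d.\ and transcripts are finite. In the shuffle model all users apply the same randomizer,
which may depend on public coins. We make no claim about multi-message shuffling, accuracy on worst-case
datasets, or problems that depend on the labels. The factor $K(\kappa)=e^{O(1/\kappa)}$ is large, so the
results concern orders of growth and not practical constants.

\paragraph{Separation from prior work.}
Exact universal optimality is known for a single counting query in the central model \cite{GRS} and for
binary inputs in the local model \cite{KOV}. It fails for central histogram queries \cite{BN}.
The table lists the work closest to our setting.

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.21\textwidth}p{0.21\textwidth}p{0.48\textwidth}}
\hline
Work & Model & Result\\
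\hline
Shvets \cite{Shvets} & $\chi_\ast$-budget & Frequency-estimation lower bounds and low-budget equivariant design for quadratic loss.\\
Acharya et al.\ \cite{ADOS}; Han, Shiragur \cite{HS} & No privacy & One estimator competes with all estimators of a symmetric property, above a polynomially small accuracy. No mechanism is chosen.\\
Chen et al.\ \cite{CGKM} & Local; single-message shuffle & Lower bounds for counting distinct elements. The shuffle bound loses logarithms and needs quasi-polynomially small $\delta$.\\
Ghazi et al.\ \cite{GKKM} & Multi-message shuffle & Upper bounds for anonymized histograms and symmetric properties.\\
Butucea, Issartel \cite{BI}; Issartel \cite{Iss} & Local & Upper and lower bounds for functional estimation, including power sums and entropy.\\
This paper & $\chi_\ast$-budget; local; single-message shuffle & One mechanism approximately simulates all protocols, for all label-invariant problems, in the range stated in (B).\\
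\hline
\end{tabular}
\end{center}

\noindent
To our knowledge, no comparison of this generality was known in any of the three models.

\paragraph{Relation to moment matching.}
Moment-matched priors are a standard source of lower bounds for symmetric properties \cite{VV,WY}.
Chen et al.\ \cite{CGKM} used them against arbitrary local randomizers. Grouping symbols by a pilot
estimate and fitting moments within each group is the local moment matching method of Han, Jiao and
Weissman \cite{HJW}. We join these two ideas. The fitted moments are converted into a pair of priors
that no protocol can distinguish, of which one is known to the analyst and the other is concentrated
near the truth. The conversion uses a Legendre correction of the kind found in \cite{DKS}. Frequent
symbols are treated differently, by removing their privacy noise almost exactly.

\section{Model and notation}\label{sec:model}

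Let $d\ge2$ and $n\ge3$, and let $\Delta_d$ be the set of probability vectors on $[d]=\{1,\dots,d\}$.
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to
line. We write $\|\cdot\|$ for the $\ell_1$ norm, so that $\TV(P,Q)=\|P-Q\|/2$. For
$v,v'\in[0,\infty)^d$ let
\[
\ds(v,v'):=\min_{\sigma\in S_d}\sum_x|v_x-v'_{\sigma(x)}|,\qquad \overline v:=v/\|v\|,
\]
with $\overline 0$ taken to be uniform. For $\theta\in\Delta_d$,
\begin{equation}\label{eq:normalize}
\|\overline v-v\|=\bigl|1-\|v\|\bigr|\le\ds(v,\theta),\qquad\text{so}\qquad
\ds(\overline v,\theta)\le2\ds(v,\theta).
\end{equation}

A \emph{protocol} $\Pi$ on $n$ users is a Markov kernel from $[d]^n$ to a finite set of transcripts. Public
coins are included in the transcript. Its law on i.i.d.\ inputs from $\theta$ is denoted $\Pi_\theta$.
For a channel $W$ we abbreviate $W_x=W(\cdot\mid x)$ and $q_\theta=\sum_x\theta_xW_x$.

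\subsection*{Three models}

\begin{enumerate}[label=(M\arabic*)]
\item \emph{Pairwise $\chi^2$-budget.} The users speak once each, in order. Each applies a channel $W$ that
may depend on the public coins and the earlier messages, and that satisfies $\chi_\ast(W)\le\chi$.

\item \emph{Fully interactive local privacy.} The users have independent private coins and may speak in public
any number of times. Changing one input changes the probability of each transcript by a factor of at most
$\lambda=e^{\varepsilon_0}>1$. We set $\chi=(\lambda-1)^2/\lambda$.

\item \emph{Single-message shuffling.} All users apply one channel $W$, chosen by public coins, and the
histogram of the messages is released. Let $P^{ab}$ be its law on $(a,\dots,a)$ and $Q^{ab}$ its law on
$(b,a,\dots,a)$. For every value of the coins we require
\begin{equation}\label{eq:canonical}
Q^{ab}(A)\le e^\varepsilon P^{ab}(A)+\delta\qquad\text{for all }a,b\text{ and all events }A.
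\end{equation}
We set $\chi=n\varepsilon^2/\log(1/\delta)$, and assume $0<\varepsilon\le1$,
$0<\delta\le\min\{1/n,e^{-4}\}$ and $\chi\ge1$.
\end{enumerate}

Every $(\varepsilon,\delta)$-differentially private shuffled channel satisfies \eqref{eq:canonical}.
No local privacy is assumed in (M3), and there the condition $\chi\le n/\log n$ is automatic.

\subsection*{Unary encoding}

The following channel is the optimized unary encoding of Wang, Blocki, Li and Jha \cite{WBLJ}.

\begin{definition}
Given $\chi>0$, let $\lambda>1$ solve $(\lambda-1)^2/\lambda=\chi$, so that $\chi\le\lambda\le\chi+2$.
On input $x$, the channel $\UE_\chi$ outputs $Y\in\{0,1\}^d$ with independent coordinates,
\[
\PP(Y_x=1)=\frac12,\qquad \PP(Y_j=1)=\beta:=\frac1{\lambda+1}\quad(j\ne x).
\]
\end{definition}

\begin{lemma}[Basic properties]\label{lem:ue}
\leavevmode
\begin{enumerate}
\item $\UE_\chi$ is $\log\lambda$-locally private, and $\chi_\ast(\UE_\chi)\le\chi$.
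\item If the input has law $\theta$, then $Z_j:=(Y_j-\beta)/(\frac12-\beta)$ satisfies
\[
\E Z=\theta,\qquad \Cov(Z)\preceq\diag(4/\chi+2\theta_j).
\]
\item If $\varepsilon\le1$, $\delta\le e^{-4}$ and $1\le\chi\le N\varepsilon^2/(1000\log(1/\delta))$, then
shuffled $\UE_\chi$ with $N$ users is $(\varepsilon,\delta)$-differentially private over all neighboring datasets.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The ratio of two rows is at most $(1-\beta)/\beta=\lambda$. A variable in $[\lambda^{-1},\lambda]$ with mean
one has variance at most $(\lambda-1)^2/\lambda$, which is the endpoint bound of \cite{Shvets}.

(ii) Given the input $x$, the $Z_j$ are independent, with mean $\mathbf 1\{j=x\}$ and variance
$4/\chi+\mathbf 1\{j=x\}$. Hence $\Cov(Z)=\diag(4/\chi+2\theta_j)-\theta\theta^\top$.

(iii) By \cite[Theorem~3.1]{FMT}, if $\lambda\le N/(16\log(2/\delta))$, then shuffling $N$ outputs of a
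$\log\lambda$-locally private channel is $(\varepsilon',\delta)$-private with
\[
\varepsilon'\le8\sqrt{\lambda\log(4/\delta)/N}+8\lambda/N .
\]
Here $\lambda\le3\chi$ and $\log(4/\delta)\le2\log(1/\delta)$. The condition on $\lambda$ therefore holds, and
$\varepsilon'\le(8\sqrt{0.006}+0.024)\varepsilon<\varepsilon$.
\end{proof}

Listing shuffled messages in a uniformly random order produces an i.i.d.\ sequence, so the analyst may
divide them into independent batches. We also use the median-of-means bound. From $N\ge b$ i.i.d.\
variables of variance $\sigma^2$, the median of $b$ group means has error at most
\begin{equation}\label{eq:mom}
\sigma\sqrt{8b/N}\qquad\text{with probability at least }1-e^{-b/8}.
\end{equation}

\section{From privacy to a contamination budget}

We first isolate the only property of a competing protocol that the simulation needs.
Write $e_x$ for the point mass at $x$.

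\begin{definition}
A protocol $\Pi$ has \emph{contamination budget} $(B,\zeta)$ if, for every $\theta\in\Delta_d$ and $x\in[d]$,
there is a polynomial $P(u)$, whose coefficients are signed measures on transcripts, such that
\begin{align}
\|P(u)\|&\le\exp(B|u|^2) &&\text{for all }u\in\mathbb C,\label{eq:growth}\\
\|P(u)-\Pi_{(1-u)\theta+ue_x}\|&\le\zeta u&&\text{for all }u\in[0,1].\label{eq:defect}
\end{align}
\end{definition}

A channel satisfying \eqref{eq:canonical} can have $\chi_\ast=\infty$. The next lemma shows that this is caused
by only $O(\delta)$ of the mass in each pair of rows.

\begin{lemma}[Canonical privacy bounds a truncated $\chi^2$]\label{lem:truncate}
In model \textup{(M3)}, for all inputs $a,b$ there is a probability measure $V_{ab}$ with
\[
\|V_{ab}-W_b\|\le6\delta,\qquad \chi^2(V_{ab}\,\|\,W_a)\le C\chi .
\]
\end{lemma}

\begin{proof}
Put $D=\log(1/\delta)$ and $t=n\varepsilon$. The assumptions of (M3) give
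$4\le D\le t\le n$ and $\delta\le1/n\le\varepsilon^2/4$. Let $R_1,\dots,R_n$ be independent copies of
$R=W_b(Y)/W_a(Y)$ with $Y\sim W_a$, and let $m=\E R$.

Conditioning on the message of the exceptional user shows that $Q^{ab}$ has density $n^{-1}\sum_iR_i$ on the
support of $P^{ab}$; this is the canonical identity of \cite[Lemma~3.1]{Shvets}. It has mass $1-m$ off that
support. Thus \eqref{eq:canonical} says
\[
1-m+\E\Bigl(\frac1n\sum_iR_i-e^\varepsilon\Bigr)_+\le\delta .
\]
Let $\xi_i=R_i-m$ and $S_j=\xi_1+\dots+\xi_j$. Since $e^\varepsilon-m\le2\varepsilon$,
\begin{equation}\label{eq:stoploss}
\E(S_n-2t)_+\le n\delta,\qquad \E(S_n)_-=\E(S_n)_+\le3t .
\end{equation}
Doob's inequality gives
\begin{equation}\label{eq:doob}
\PP\bigl(\max_jS_j\ge3t\bigr)\le\delta/\varepsilon\le e^{-D/2},\qquad
\PP\bigl(\min_jS_j\le-12t\bigr)\le\tfrac14 .
\end{equation}

\smallskip\noindent\emph{Large increments.}
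Let $E_i$ be the event that the walk formed from the increments other than $\xi_i$ stays in $(-12t,3t)$.
It is independent of $\xi_i$, and $\PP(E_i)\ge1/2$ by \eqref{eq:doob}. On $E_i$ all those increments are below
$15t$, so the events $E_i\cap\{\xi_i>15t\}$ are disjoint. On the $i$th of them, $S_n-2t\ge\xi_i-15t$.
Hence \eqref{eq:stoploss} yields $\E(\xi_1-15t)_+\le2\delta$.

Set $R'=\min\{R,m+15t\}$ and $m'=\E R'\ge1-3\delta$, and let $V_{ab}$ have density $R'/m'$ with respect to
$W_a$. With $\xi'=R'-m$,
\[
\|V_{ab}-W_b\|\le2(1-m')\le6\delta,\qquad \chi^2(V_{ab}\,\|\,W_a)\le2\,\E\xi'^2 .
\]

\smallskip\noindent\emph{The truncated variance.}
We use a Hoffmann-J{\o}rgensen iteration. The walk $S'$ with increments $\xi'_i\le\xi_i$ gains $3t$ within $n$
steps with probability at most $e^{-D/2}$. When it first does so, its gain is less than $18t$.
By the strong Markov property, $\PP(S'_n\ge18kt)\le e^{-kD/2}$ for every integer $k\ge 0$.
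For $s=D/(72t)\le1$ it follows that
\[
(\E e^{s\xi'})^n\le\sum_{k\ge0}e^{(k+1)D/4}e^{-kD/2}\le e^{D/2}.
\]
Now $s\xi'\ge-1$, $\E\xi'\ge-2\delta$, and $e^y\ge1+y+y^2/3$ for $y\ge-1$. Therefore
\[
1-2\delta+\tfrac13s^2\,\E\xi'^2\le e^{D/(2n)}\le1+D/n .
\]
Since $2\delta\le D/n$, we obtain $\E\xi'^2\le6D/(ns^2)=6\cdot72^2\chi$.
\end{proof}

\begin{theorem}[Contamination budgets]\label{thm:budget}
Every protocol in \textup{(M1)} or \textup{(M2)} has contamination budget $(n\chi,0)$.
Every protocol in \textup{(M3)} has contamination budget $(C_0n\chi,6n\delta)$, where $C_0\ge1$ is an absolute integer.
\end{theorem}

\begin{proof}
Fix $\theta$ and $x$. In each case we use the identity
\begin{equation}\label{eq:second}
\E|1+u(R-1)|^2=1+|u|^2\Var R\qquad(u\in\mathbb C),
\end{equation}
valid for a real variable $R$ of mean one.

\smallskip\noindent\emph{Model \textup{(M1)}.}
Let $R_i$ be the ratio $W_x/q_\theta$ for the channel of user $i$, evaluated at that user's message. Then
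\begin{equation}\label{eq:product}
\Pi_{(1-u)\theta+ue_x}=\Pi_\theta\cdot\prod_{i=1}^n\bigl(1+u(R_i-1)\bigr),
\end{equation}
and we take the right side as $P(u)$. Under $\Pi_\theta$, given the past, $R_i$ has mean one. Its variance is
$\chi^2(W_x\|q_\theta)\le\chi$, by convexity. Successive conditioning and Cauchy--Schwarz give
$\|P(u)\|\le(1+|u|^2\chi)^{n/2}$.

\smallskip\noindent\emph{Model \textup{(M2)}.}
Independence of the private coins gives the factorization $\Pi(z\mid x_1,\dots,x_n)=\prod_if_i(z,x_i)$.
After impossible transcripts are discarded, privacy implies that
\[
R_i(z):=\frac{f_i(z,x)}{\sum_c\theta_cf_i(z,c)}\in[\lambda^{-1},\lambda],
\]
and \eqref{eq:product} holds again. For $I\subseteq[n]$, the measure $\Pi_\theta\prod_{i\in I}R_i$ is the
transcript law when the users in $I$ hold $x$. Hence $\E\prod_{i\in I}R_i=1$.

We apply a rounding argument for multiplicative systems; compare \cite{Kar}. Given $z$, choose independent
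$R_i^\ast\in\{\lambda^{-1},\lambda\}$ with means $R_i$. Then $\E\prod_{i\in I}R_i^\ast=1$ for every $I$.
These moments determine a law on $\{\lambda^{-1},\lambda\}^n$. Thus the $R^\ast_i$ are unconditionally i.i.d.,
with mean one and variance $\chi$. By conditional Jensen and \eqref{eq:second},
\[
\|P(u)\|\le\E\prod_i|1+u(R_i^\ast-1)|\le(1+|u|^2\chi)^{n/2}.
\]

\smallskip\noindent\emph{Model \textup{(M3)}.}
Fix the public coins, and let $V=\sum_a\theta_aV_{ax}$ with $V_{ax}$ from Lemma~\ref{lem:truncate}.
Joint convexity gives $\|V-W_x\|\le6\delta$ and $\chi^2(V\|q_\theta)\le C\chi$. Let $P(u)$ be the image of
$((1-u)q_\theta+uV)^{\otimes n}$ under the histogram map. By \eqref{eq:second},
$\|P(u)\|\le(1+C|u|^2\chi)^{n/2}$. For $u\in[0,1]$, replacing $V$ by $W_x$ one factor at a time changes $P(u)$ by
at most $6n\delta u$. Finally, average over the coins.
\end{proof}

\section{Locally matched priors are indistinguishable}

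Fix $0<\kappa<1/4$. Given $B$, define
\begin{equation}\label{eq:params}
\ell=\log B,\qquad r=\sqrt{\ell/B},\qquad L=\lceil\kappa\ell/4\rceil,\qquad
\rho=e^{-600/\kappa},\qquad w=\rho r .
\end{equation}
``Large $B$'' means that $B$ exceeds a constant depending only on $\kappa$.

\begin{lemma}[Matched priors]\label{lem:matched}
Let $B$ be large and $d\le B^{1-2\kappa}$. Let $U$ and $U'$ be random vectors in $[0,\infty)^d$, each with
independent coordinates. Suppose that, for each $x$, the variables $U_x$ and $U'_x$ lie in a common interval
$[a_x,a_x+3w]$ with $a_x\ge0$, and have the same moments of orders $1,\dots,L$. Suppose also that
$\bigl|\E\|U\|-1\bigr|\le1/8$. Then every protocol with contamination budget $(B,\zeta)$ satisfies
\[
\TV\bigl(\E\,\Pi_{\overline U},\E\,\Pi_{\overline{U'}}\bigr)\le B^{-2}+3\zeta .
\]
Moreover, $\PP(\|U'\|<1/2)\le B^{-4}$.
\end{lemma}

\begin{proof}
Replace the coordinates of $U$ by those of $U'$ one at a time, and consider the step at $x$. Let $v$ be the
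current vector with its $x$th coordinate set to $a_x$, and let $S=\|v\|$. The first moments agree, so
$\E S\ge7/8-3w\ge3/4$. Since $dw^2\le\ell B^{-2\kappa}$, Hoeffding's inequality gives
\[
\PP(S<1/2)\le\exp\bigl(-1/(72dw^2)\bigr)\le B^{-4}.
\]
The same calculation proves the last assertion of the lemma.

Condition on $v$, with $S\ge1/2$. If the $x$th coordinate is $a_x+3wT$, the normalized vector is
\[
(1-u(T))\,\overline v+u(T)\,e_x,\qquad u(T)=\frac{3wT}{S+3wT}.
\]
Let $P$ be the polynomial associated with $(\overline v,x)$. For complex $|T|\le1/\rho$ we have
$|3wT|\le3r\le1/4$. Hence $u$ is holomorphic on this disk, and $|u(T)|\le12r$. By \eqref{eq:growth} and
Cauchy's estimate,
\[
P(u(T))=\sum_{k\ge0}G_kT^k,\qquad\|G_k\|\le e^{144\ell}\rho^k .
\]
The two laws of $T$ live on $[0,1]$ and agree in their first $L$ moments. The corresponding averages of
$P(u(T))$ therefore differ in norm by at most
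\[
e^{144\ell}\sum_{k>L}\rho^k\le e^{144\ell}\rho^L\le B^{-6}.
\]
For $T\in[0,1]$ we have $0\le u(T)\le2(a_x+3wT)$. By \eqref{eq:defect}, passing from $P$ to $\Pi$ costs at most
$2\zeta\,\E U_x$ in each average.

Thus the step at $x$ changes the transcript law by at most $2B^{-4}+B^{-6}+4\zeta\,\E U_x$ in norm.
Sum over $x$, use $d\le B$ and $\E\|U\|\le9/8$, and divide by two.
\end{proof}

\section{Removing the noise from frequent symbols}

On symbols of probability at least $12/\chi$, unary messages can be converted into almost exact raw counts.
The main step subtracts a known background from a Poisson variable of unknown mean. It is related to
the Bernoulli factories of \cite{NP}, but has a short direct proof.

\begin{lemma}[Poisson background subtraction]\label{lem:subtract}
For every $\nu>0$ there is a Markov kernel on the nonnegative integers that, for all $\mu\ge3\nu$, maps
$\Poi(200(\mu+\nu))$ to within total variation $2e^{-\mu}$ of $\Poi(\mu)$.
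\end{lemma}

\begin{proof}
Put $J=200$ and $\Lambda=J(\mu+\nu)$. Define signed measures $\tau_z$ of total mass one by
\[
\sum_{k\ge0}\tau_z(k)s^k=\Bigl(1+\frac{s-1}J\Bigr)^ze^{-\nu(s-1)}.
\]
Taking absolute values of the coefficients in each factor gives
\begin{equation}\label{eq:tau}
\|\tau_z\|\le e^{2\nu},\qquad\sum_k2^k|\tau_z(k)|\le e^{z/J+3\nu}.
\end{equation}
If $Z\sim\Poi(\Lambda)$, then $\E\tau_Z$ has generating function $e^{\mu(s-1)}$, so it equals $\Poi(\mu)$.
It remains to show that $\tau_Z$ has little negative mass.

With $y=(J-1)\nu$, the number $\tau_z(k)$ is a positive multiple of the coefficient $c_k$ of $v^k$ in
$f(v)=(1+v)^ze^{-yv}$. The identity $(1+v)f'=(z-y-yv)f$ gives
\[
(k+1)c_{k+1}=(z-y-k)c_k-yc_{k-1},\qquad c_0=1,\quad c_{-1}=0 .
\]
Suppose $z\ge\Lambda/2$, so that $z\ge2y$. If $c_k>0$, $kc_k\ge zc_{k-1}/4\ge0$ and $k\le z/12$, then
\[
(k+1)c_{k+1}\ge(z/2-3k)c_k\ge zc_k/4 .
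\]
By induction, $\tau_z(k)>0$ for all $k\le z/12$. By \eqref{eq:tau}, the negative mass of $\tau_z$ is then at most
\[
2^{-z/12}e^{z/J+3\nu}\le e^{3\nu-z/20}\le e^{3\nu-\Lambda/40}\le e^{-\mu}.
\]
The event $Z<\Lambda/2$ has probability at most $e^{-\Lambda/8}$. It contributes at most
$e^{2\nu-\Lambda/8}\le e^{-\mu}$ to the expected negative mass.

Take as kernel the normalized positive part of $\tau_z$. Its $\ell_1$ distance from $\tau_z$ is twice the
negative mass, which proves the bound.
\end{proof}

\begin{proposition}[Raw counts for frequent symbols]\label{prop:heavy}
Let $\chi\le n/\log n$ and $H\subseteq[d]$. There is a randomized function of $12800n$ messages of $\UE_\chi$
with the following property. If $\theta_x\ge12/\chi$ for all $x\in H$, then its output is within total
variation $e^{-n}+n^{-47}$ of $\bigotimes_{x\in H}\Poi(4n\theta_x)$.
\end{proposition}

\begin{proof}
We may assume $1\le|H|\le\chi/12$. Let $Y_H$ be the restriction of a message to $H$. The odds that bit $x$
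equals one are $1$ on input $x$ and $1/\lambda$ on every other input. Hence, for $x\in H$,
\[
\PP(Y_H=e_x)=\frac{\PP(Y_H=0)}{\lambda}+g\theta_x,\qquad
g:=\frac12\Bigl(1-\frac1\lambda\Bigr)(1-\beta)^{|H|-1}.
\]
Since $|H|\le\lambda/12$, we have $g\ge\frac12(11/12)^2\ge\frac14$.

For each message toss a fair coin. On heads, give it the label $x$ if $Y_H=e_x$. On tails, if $Y_H\ne0$,
give it a random label, each $x\in H$ having probability $1/\lambda$. In all remaining cases give it no label.
The probability of label $x$ is exactly $(g\theta_x+1/\lambda)/2$.

Process a $\Poi(1600n/g)$ number of messages. This exceeds $12800n$ with probability at most $e^{-n}$.
With an unlimited supply of messages, the label counts would be independent with laws
\[
\Poi(200(\mu_x+\nu)),\qquad \mu_x=4n\theta_x,\quad\nu=4n/(g\lambda).
\]
Here $\nu$ is known, $\mu_x/\nu=g\lambda\theta_x\ge3$, and $\mu_x\ge48\log n$. Apply Lemma~\ref{lem:subtract}
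to each count. The errors sum to at most $2|H|n^{-48}\le n^{-47}$.
\end{proof}

\section{The universal simulation theorem}\label{sec:main}

\begin{theorem}[One synthetic sample for all protocols]\label{thm:main}
For every $0<\kappa<1/4$ there are $K=e^{O(1/\kappa)}$ and $B_0$ such that the following holds. Suppose that
\begin{equation}\label{eq:range}
\chi\le\frac n{\log n},\qquad B:=n\chi\ge B_0,\qquad
\eta:=B^\kappa\bigl(B^{-1/4}+\sqrt{d/B}\bigr)\le\frac12 .
\end{equation}
There is a randomized map, depending only on $(n,d,\chi,\kappa)$, from the shuffled $\UE_\chi$ messages of $Kn$
users to a sample $\widehat X\in[d]^n$, with the following property.

For every $\theta\in\Delta_d$ there is a random $\Theta\in\Delta_d$, with $\ds(\Theta,\theta)\le\eta$ almost surely,
such that, when the inputs are i.i.d.\ from $\theta$,
\begin{equation}\label{eq:simulation}
\TV\bigl(\law(\Pi(\widehat X)),\ \E\,\Pi_\Theta\bigr)\le B^{-1}+3\zeta
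\end{equation}
for every $\zeta\ge0$ and every $n$-user protocol $\Pi$ with contamination budget $(B,\zeta)$.
\end{theorem}

Neither $\widehat X$ nor $\Theta$ depends on $\Pi$. We need two short lemmas.

\begin{lemma}[Variance of a product statistic]\label{lem:product}
Let $\xi^{(1)},\dots,\xi^{(k)}$ be i.i.d.\ vectors in $\R^m$ with mean $t\in[0,1]^m$ and covariance
$\Sigma\preceq I$. Then $m^{-1}\sum_x\prod_i\xi_x^{(i)}$ has mean $m^{-1}\sum_xt_x^k$ and variance at most $2^k/m$.
\end{lemma}

\begin{proof}
The mean follows from independence. The variance is $m^{-2}$ times
\[
\sum_{x,y}\bigl[(\Sigma_{xy}+t_xt_y)^k-(t_xt_y)^k\bigr]
=\sum_{i=1}^k\binom ki\sum_{x,y}t_x^{k-i}\,(\Sigma_{xy})^i\,t_y^{k-i}.
\]
The entrywise $i$th power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes i}\preceq I$.
Each inner sum is therefore at most $m$.
\end{proof}

\begin{lemma}[Exact moment repair]\label{lem:repair}
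Let $\mu,\widehat\mu$ be probability measures on $[0,1]$ whose moments of orders $1,\dots,L$ differ by at most
$\Delta$. Let $\min\{1,(L+1)^28^L\Delta\}\le\gamma\le1$, and put
\[
\widehat\pi=(1-\gamma)\widehat\mu+\gamma\,\mathrm{Unif}[0,1].
\]
There is a probability measure $\pi$ on $[0,1]$ with the same first $L$ moments as $\widehat\pi$ and with
$\TV(\pi,\mu)\le\gamma$.
\end{lemma}

\begin{proof}
If $\gamma=1$, take $\pi=\widehat\pi$. Otherwise consider the shifted Legendre polynomials
$p_k(t)=\sum_i(-1)^{k+i}\binom ki\binom{k+i}it^i$. They are orthogonal on $[0,1]$, with $|p_k|\le1$ and
$\int_0^1p_k^2=1/(2k+1)$. The coefficients of $p_k$ have absolute sum at most $8^k$. Hence
\[
f=\sum_{k=1}^L(2k+1)\Bigl(\int p_k\dd(\widehat\mu-\mu)\Bigr)p_k
\]
satisfies $|f|\le(L+1)^28^L\Delta\le\gamma$ on $[0,1]$. The signed measure $f\dd t$ has the same moments of orders
$0,\dots,L$ as $\widehat\mu-\mu$. Set
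\[
\pi=(1-\gamma)\mu+\bigl(\gamma+(1-\gamma)f\bigr)\dd t .
\]
This is a probability measure with the required moments, and $\pi\ge(1-\gamma)\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the parameters \eqref{eq:params}. From \eqref{eq:range} we have $d\le B^{1-2\kappa}$ and $B\le n^2$.
Also $\chi^2r^2=\chi\ell/n\le2$, so $w\le1/\chi$. Split the messages into three independent batches.

\smallskip\noindent\emph{Step 1: localization.}
Take $C\rho^{-2}n$ messages. Apply \eqref{eq:mom} with $b=\lceil24\ell\rceil$ to each coordinate of $Z$, and
replace negative estimates by zero. By Lemma~\ref{lem:ue}(ii), with probability at least $1-B^{-2}$ the
estimates satisfy
\begin{equation}\label{eq:pilot}
|\widetilde\theta_x-\theta_x|\le\frac w6\sqrt{2+\chi\theta_x}\qquad\text{for all }x.
\end{equation}
Condition on a first batch for which this holds. Let $H=\{x:\widetilde\theta_x\ge14/\chi\}$. Since $w\le1/\chi$,
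\eqref{eq:pilot} gives $\theta_x\ge12/\chi$ on $H$. Outside $H$ it gives $\theta_x\le16/\chi$, and hence
$|\widetilde\theta_x-\theta_x|\le w$.

Divide the symbols outside $H$ into cells
\[
A_j=\{x\notin H:\ jw\le\widetilde\theta_x<(j+1)w\},\qquad j\ge0 .
\]
Ignore empty cells, and put $m_j=|A_j|$ and $a_j=(j-1)_+w$. Every $x\in A_j$ has $\theta_x\in[a_j,a_j+3w]$.
Let $\mu_j$ be the empirical law of the numbers $(\theta_x-a_j)/(3w)$, $x\in A_j$.

\smallskip\noindent\emph{Step 2: local moments.}
Average $Z$ over a group of $\lceil4n/(\rho^2\ell)\rceil$ new messages. On the coordinates outside $H$, this
average has covariance at most
\[
\frac{36}{\chi}\cdot\frac{\rho^2\ell}{4n}\,I=9w^2I .
\]
On $A_j$, subtract $a_j$ and divide by $3w$. With $L$ such groups, Lemma~\ref{lem:product} gives unbiased
estimates of the first $L$ moments of every $\mu_j$. By Chebyshev's inequality, each estimate has error above
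$2^L/\sqrt{m_j}$ with probability at most $2^{-L}$.

Repeat this $b'=2\lceil30/\kappa\rceil+1$ times and take medians. Each failure probability falls to
$2^{b'}2^{-Lb'/2}\le B^{-4}$. There are at most $dL\le B^2$ estimates, so all are accurate with probability at
least $1-B^{-2}$. Condition on such a second batch. It uses $O(\kappa^{-1}\rho^{-2}n)$ messages.

Let $\widehat\mu_j$ be a probability measure on $[0,1]$ whose first $L$ moments are closest to the estimates
in maximum norm. These moments differ from those of $\mu_j$ by at most $2^{L+1}/\sqrt{m_j}$.
For large $B$ we have $2(L+1)^216^L\le e^{3L}$, so Lemma~\ref{lem:repair} applies with
\[
\gamma_j=\min\{1,e^{3L}/\sqrt{m_j}\}.
\]
It gives laws $\widehat\pi_j$ and $\pi_j$. The analyst knows $\widehat\pi_j$, whereas $\pi_j$ is used only in the analysis.

Define vectors $U$ and $\widehat U$ with independent coordinates as follows. On $H$, set
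$U_x=\widehat U_x=\theta_x$. On $A_j$, set
\[
U_x=a_j+3wT_x,\quad T_x\sim\pi_j,\qquad\quad
\widehat U_x=a_j+3w\widehat T_x,\quad\widehat T_x\sim\widehat\pi_j .
\]

\smallskip\noindent\emph{Step 3: $U$ is close to $\theta$.}
For laws on $[0,1]$, let $\Wass$ be the $L^1$ distance between their distribution functions. The sorted
distance between two vectors of length $m$ is $m$ times the $\Wass$ distance between their empirical laws.
The empirical law of $m$ independent draws has expected $\Wass$ distance at most $1/(2\sqrt m)$ from their
common law. Finally, $\Wass\le\TV$. Matching coordinates within cells therefore gives
\begin{equation}\label{eq:cells}
\E\,\ds(U,\theta)\le3w\sum_jm_j\Bigl(\frac1{2\sqrt{m_j}}+\gamma_j\Bigr)\le6e^{3L}w\sum_j\sqrt{m_j}.
\end{equation}
Since $\theta$ has mass one, $\sum_{j\ge2}(j-1)m_j\le1/w$. There are at most $d$ nonempty cells, so the sum of
$1/(j-1)$ over those with $j\ge2$ is at most $2\ell$. By Cauchy--Schwarz,
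\[
w\sum_j\sqrt{m_j}\le2w\sqrt d+\sqrt{2\ell w}\le2\ell\bigl(\sqrt{d/B}+B^{-1/4}\bigr).
\]
As $e^{3L}\le e^3B^{3\kappa/4}$, the right side of \eqref{eq:cells} is at most $\eta/4$ for large $B$.
In particular, $\bigl|\E\|U\|-1\bigr|\le1/8$.

Changing one coordinate of $U$ changes $\ds(U,\theta)$ by at most $3w$. McDiarmid's inequality gives
\[
\PP\bigl(\ds(U,\theta)>\eta/2\bigr)\le\exp\bigl(-\eta^2/(72dw^2)\bigr)
\le\exp\bigl(-B^{2\kappa}/(72\ell)\bigr)\le B^{-2}.
\]
Set $\Theta=\overline U$ when $\ds(U,\theta)\le\eta/2$. Set $\Theta=\theta$ otherwise, and also when either of the
first two batches is inaccurate. By \eqref{eq:normalize}, $\ds(\Theta,\theta)\le\eta$ always.

\smallskip\noindent\emph{Step 4: the synthetic sample.}
The analyst applies Proposition~\ref{prop:heavy} to the third batch to obtain counts for the symbols in $H$.
For each $x\notin H$, the analyst draws $\widehat U_x$ and then a $\Poi(4n\widehat U_x)$ count. The resulting
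multiset is put in random order, and $\widehat X$ consists of its first $n$ elements. If there are fewer than $n$,
then $\widehat X$ is a fixed sample.

Up to total variation $e^{-n}+n^{-47}$, the counts are conditionally independent $\Poi(4n\widehat U_x)$
variables for all $x\in[d]$. Given $\widehat U$ and the total of such counts, the randomly ordered symbols are
i.i.d.\ from the normalization $\widehat\Theta$ of $\widehat U$. The pair $(U,\widehat U)$ satisfies the hypotheses of
Lemma~\ref{lem:matched}. Thus $\|\widehat U\|\ge1/2$ except with probability $B^{-4}$, and in that case the total
is below $n$ with probability at most $e^{-n/4}$. Since $n\ge\sqrt B$,
\begin{equation}\label{eq:iid}
\TV\bigl(\law(\widehat X),\E\,\widehat\Theta^{\otimes n}\bigr)\le B^{-2}.
\end{equation}
Lemma~\ref{lem:matched} also gives $\TV(\E\,\Pi_{\widehat\Theta},\E\,\Pi_{\overline U})\le B^{-2}+3\zeta$, and
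replacing $\overline U$ by $\Theta$ costs at most $B^{-2}$.

Averaging over the first two batches bounds the left side of \eqref{eq:simulation} by $5B^{-2}+3\zeta$.
The three batches contain $e^{O(1/\kappa)}n$ messages in total.
\end{proof}

A \emph{label-invariant problem} assigns to each $\theta$ a set $G(\theta)$ of correct answers that is unchanged
when the coordinates of $\theta$ are permuted. No continuity or additive structure is assumed.

\begin{corollary}[Universal optimality up to backward error]\label{cor:universal}
For every $0<\kappa<1/4$ there are $K$ and $B_0$ such that, in each of \textup{(M1)--(M3)} and under
\eqref{eq:range}, the following hold. Let $\gamma=1/B$ in \textup{(M1)} and \textup{(M2)}, and
$\gamma=1/B+18n\delta$ in \textup{(M3)}.
\begin{enumerate}
\item $\UE_\chi$ with $Kn$ users meets the privacy constraint of the model. In \textup{(M3)} it is
$(\varepsilon,\delta)$-differentially private over all neighboring datasets.
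\item Its messages yield a sample $\widehat X$ for which the conclusion of Theorem~\ref{thm:main} holds, with
total variation error $\gamma$, for every $n$-user protocol in the model.
\item Let $G$ be a label-invariant problem and let $\theta\in\Delta_d$. Suppose that an $n$-user protocol in the model,
followed by a decision rule, is correct with probability at least $p$ at every $\theta'$ with
$\ds(\theta',\theta)\le\eta$. Run the same procedure on $\widehat X$. Under $\theta$, its answer belongs to
\[
\bigcup_{\|\theta'-\theta\|\le\eta}G(\theta')
\]
with probability at least $p-\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Lemma~\ref{lem:ue}, once $K\ge1000$. In (M1) and (M2), part (ii) follows from
Theorems~\ref{thm:budget} and~\ref{thm:main}. In (M3), view the protocol as one on $C_0n$ users that ignores all but the first
$n$ inputs. Replacing $n$ by $C_0n$ preserves \eqref{eq:range} and does not increase $\eta$, so
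Theorem~\ref{thm:main} applies.

For (iii), label invariance implies that the displayed union contains $G(\Theta)$ almost surely.
The answer therefore lies in the union with probability at least $p$ under $\E\,\Pi_\Theta$. Now apply (ii).
\end{proof}

\begin{example}[Symmetric functionals]
Let $F$ be permutation-invariant, with values in a metric space and with modulus of continuity $\omega$
for the $\ell_1$ norm. Suppose that some protocol estimates $F$ within $\alpha$, with probability $p$, for all
$\theta$. Under \eqref{eq:range}, unary encoding with $Kn$ users then estimates $F$ within $\alpha+\omega(\eta)$,
with probability $p-\gamma$. For the sorted distribution and the distance from uniformity, $\omega(\eta)\le\eta$.
For Shannon entropy, $\omega(\eta)\le\eta\log(d/\eta)$. One set of messages serves every functional, including
those chosen after the data have been collected.
\end{example}

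\section{The minimax risk of the sorted distribution}

With $\ell$ and $r$ as in \eqref{eq:params}, put
\[
\psi(d,B):=\frac{\min\{dr,\sqrt{dr}\}}{\ell}
=\min\left\{\frac d{\sqrt{B\log B}},\ \frac{\sqrt d}{(B\log^3B)^{1/4}}\right\}.
\]
Let $\mathcal R$ be the infimum of $\sup_\theta\E\,\ds(\widehat\theta,\theta)$ over all estimators and all
$n$-user protocols in a given model.

\begin{theorem}[Minimax rate]\label{thm:rate}
There is an absolute constant $C$ with the following property. In any of \textup{(M1)--(M3)}, suppose that
$\chi\le n/\log n$, $B=n\chi\ge C$, $d\ge B^{1/3}$, and
\[
\Phi:=\sqrt{\frac d{n\log n}}+\psi(d,B)\le1 .
\]
In \textup{(M3)} suppose also that $\chi\ge C$ and $n\delta\le1/100$. Then
\[
\Phi/C\le\mathcal R\le C\Phi .
\]
The upper bound is attained by unary encoding, which in \textup{(M3)} is private over all neighboring datasets.
\end{theorem}

The proof rests on a two-sided estimate for laws with matching moments.

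\begin{lemma}[Matching moments at a given mean]\label{lem:w1}
Let $L\ge1$.
\begin{enumerate}
\item If two laws on $[0,1]$ have the same first $L$ moments and mean $m$, their $\Wass$ distance is at most $C\sqrt m/L$.
\item For every integer $1\le k\le L$ there are laws $\pi^\pm$ on $[0,1]$, with the same first $L$ moments and mean
at most $2/k^2$, and a $1$-Lipschitz function $f$ on $[0,\infty)$, such that $\int f\dd(\pi^+-\pi^-)\ge c/(kL)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Telyakovskii's theorem \cite{Tel}, for every $1$-Lipschitz $f$ on $[0,1]$ there is a polynomial $p$ of degree
at most $L$ with $|f(t)-p(t)|\le C\sqrt{t(1-t)}/L$. Both laws give $p$ the same integral. The claim follows
from Jensen's inequality and Kantorovich duality.

(ii) The Jackson kernel
\[
g(\phi)=\frac{3}{2\pi k(2k^2+1)}\Bigl(\frac{\sin(k\phi/2)}{\sin(\phi/2)}\Bigr)^4
\]
is a probability density on $[-\pi,\pi]$ and a trigonometric polynomial of degree $2k-2$. Put $M=3L$, and let
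$\pi^\pm$ be the law of $t=\sin^2(\phi/2)$ under the density $g(\phi)(1\pm\cos M\phi)$. For $0\le j\le L$, the
trigonometric polynomial $gt^j$ has degree below $M$. Hence both are probability laws, and their first $L$
moments agree. Their mean is at most
\[
\frac{3}{2\pi k(2k^2+1)}\int_{-\pi}^\pi\Bigl(\frac{\sin(k\phi/2)}{\sin(\phi/2)}\Bigr)^2\dd\phi=\frac3{2k^2+1}.
\]

Let $h$ be the tent function of height one supported on $[1/2,1]$. Define
$f(t)=h(k|\phi|)\cos(M\phi)/(kM)$ for $t\in[0,1]$, and $f(t)=0$ for $t>1$. Where $h(k|\phi|)\ne0$, we have
$|\mathrm df/\mathrm d\phi|\le C/k$, $|\mathrm dt/\mathrm d\phi|\ge c/k$ and $g\ge ck$. Thus $f$ is $C$-Lipschitz, and
\[
\int f\dd(\pi^+-\pi^-)\ge\frac c{kM}\int_{1/2}^1h(y)\cos^2(My/k)\dd y .
\]
The last integral is a positive continuous function of $M/k\in[3,\infty)$ with a positive limit, so it is
bounded away from zero. Rescaling $f$ finishes the proof.
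\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\kappa=1/20$ and write $\psi=\psi(d,B)$. Since $\psi\le1$, we have $dr\le\ell^2$. Together with
$d\ge B^{1/3}$, this gives
\begin{equation}\label{eq:small-eta}
\eta\le2\ell B^{-1/5},\qquad\psi\ge B^{-1/6}/\ell .
\end{equation}
Hence $\eta+1/B=o(\psi)$ as $B\to\infty$. Multiplying $B$ by a constant changes $\eta$ and $\psi$ by bounded factors.

Let $\mathcal R_0(n,d)$ be the minimax risk without privacy. By \cite[Theorems~1 and~12]{HJW},
\[
\mathcal R_0(n,d)\asymp\sqrt{d/(n\log n)}\qquad\text{for }n^{2/5}\le d\lesssim n\log n .
\]
If $d<n^{2/5}$, both sides are at most $\sqrt{d/n}\le n^{-3/10}$. In that case $B<n^{6/5}$, so both are $o(\psi)$ by
\eqref{eq:small-eta}. In all cases, therefore, $\mathcal R_0(n',d)+\psi\asymp\Phi$ for $n'\le n$ with $n'\asymp n$.

\smallskip\noindent\emph{Upper bound.}
Let $K\ge1000$ be as in Theorem~\ref{thm:main}. Apply that theorem with $n'=\lfloor n/K\rfloor$ and
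$\chi'=\chi n'/n$. By Lemma~\ref{lem:ue}, the channel $\UE_{\chi'}$ with $n$ users meets the privacy constraint.
Use the notation of the proof of Theorem~\ref{thm:main} for these parameters, and condition on accurate first and second batches.
The argument for \eqref{eq:cells} and Lemma~\ref{lem:w1}(i) give
\[
\begin{aligned}
\E\,\ds(\widehat U,\theta)
&\le\frac\eta4+3w\sum_jm_j\Wass(\widehat\pi_j,\pi_j)
\le\frac\eta4+\frac{Cw}L\sum_{x\notin H}\sqrt{\E T_x}\\
&\le\frac\eta4+\frac CL\min\{dw,\sqrt{dw}\}\le C\psi .
\end{aligned}
\]
In the third inequality we used $T_x\le1$, the bound $3w\sum_x\E T_x\le\E\|U\|\le9/8$, and Cauchy--Schwarz.
By \eqref{eq:normalize}, $\E\,\ds(\widehat\Theta,\theta)\le C\psi$.

Apply a rate-optimal nonprivate estimator, with values in $\Delta_d$, to $\widehat X$. By \eqref{eq:iid}, its risk
for $\theta$ is at most $C(\mathcal R_0(n',d)+\psi+1/B)\le C\Phi$.

\smallskip\noindent\emph{Lower bound.}
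Clearly $\mathcal R\ge\mathcal R_0(n,d)$, so it suffices to prove $\mathcal R\ge c\psi$. Replace $B$ by $C_0B$, which
preserves $dr\le\ell^2$. By Theorem~\ref{thm:budget}, every protocol now has contamination budget $(B,0.06)$.

Apply Lemma~\ref{lem:w1}(ii) with
\[
k=\min\{L,\lceil\sqrt{dr}\rceil\}\asymp\max\{1,\sqrt{dr}\}.
\]
Let the first $d-1$ coordinates of $U^\pm$ be independent copies of $3wT$ with $T\sim\pi^\pm$. Their expected
sum is at most $6\rho dr/k^2\le96\rho/\kappa^2<1$. Let the last coordinate be the constant that makes
$\E\|U^\pm\|=1$. By Lemma~\ref{lem:matched}, the transcript laws under the two priors $\overline{U^\pm}$ are within
total variation $1/5$.

The functional $F(v)=3w\sum_xf(v_x/(3w))$ is $1$-Lipschitz for $\ds$, and
\[
\Delta:=\E F(U^+)-\E F(U^-)\ge\frac{c\,dw}{kL}\ge c\psi .
\]
Both $F(U^\pm)$ and $\|U^\pm\|$ have standard deviation at most $3w\sqrt d$. This is $o(\Delta)$, because
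$kL\le\ell^2=o(\sqrt d)$. By \eqref{eq:normalize}, $F(\overline{U^\pm})$ is therefore within $\Delta/4$ of $\E F(U^\pm)$ with
probability $1-o(1)$.

Suppose an estimator had sorted error below $\Delta/4$ with probability $0.9$ at every $\theta$. Thresholding
$F(\widehat\theta)$ would then identify each prior with probability $0.9-o(1)$, contradicting the total variation bound.
Hence $\mathcal R\ge\Delta/40$.
\end{proof}

\begin{example}[Fewer users than symbols]
Fix $0<\varepsilon\le1$ and let $\delta=n^{-2}$. Then $B=n^2\varepsilon^2/(2\log n)$ and
$\psi\le C\sqrt{d/(\varepsilon n\log n)}$ for large $n$. For $n^{2/3}\le d\le c\varepsilon n\log n$, the
single-message minimax risk thus has order $\sqrt{d/(n\log n)}$, with constants depending on $\varepsilon$.
In particular, $O(d/\log d)$ users suffice for any fixed accuracy, as they do without privacy \cite{VV,HJW}.
\end{example}

\section{The backward error is necessary}

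Hashing improves on unary encoding for exact uniformity testing \cite{ACFT}. We show that this advantage
survives perturbations of the population almost as large as the $\eta$ of Theorem~\ref{thm:main}. As in \cite{Shvets},
a channel is \emph{permutation-equivariant} if $S_d$ acts on its outputs and $W(\sigma y\mid\sigma x)=W(y\mid x)$.
Unary encoding is an example.

\begin{theorem}[Lower bound on the backward error]\label{thm:sharp}
Fix an integer $K\ge1$. Let $B=n\chi\to\infty$, with $\chi\le n/\log n$ and with $d$ a power of two satisfying
$B^{1/2}\le d\le B^{2/3}$. Let
\[
\eta=o\bigl(\sqrt{d/(B\log d)}\bigr).
\]
For all large $B$ there is an $n$-user protocol $\Pi$, consisting of a public hash followed by shuffled $\UE_\chi$,
with the following property. If $W$ is permutation-equivariant and $\chi_\ast(W)\le K\chi$, then no randomized function of
$Kn$ messages of $W$ simulates $\Pi$ for all $\theta$ with backward error $\eta$ and total variation error $1/4$.
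\end{theorem}

\begin{proof}
Let $\theta^\circ$ be uniform, and put $h=d^{-1/4}B^{-1/2}/(5K)\le1/d$. Define the permutation-invariant hypotheses
\[
\mathcal H_0=\{\theta^\circ\},\qquad
\mathcal H_1=\Bigl\{\theta^\circ+hz:\ z\in\{\pm1\}^d,\ \sum_xz_x=0\Bigr\}.
\]

\smallskip\noindent\emph{Equivariant channels cannot separate the hypotheses.}
On vectors with coordinate sum zero, the form $\sum_yq_v(y)q_{v'}(y)/q_{\theta^\circ}(y)$ is permutation-invariant.
It therefore equals $\alpha\langle v,v'\rangle$ for some $\alpha\ge0$. Taking $v=v'=e_1-\theta^\circ$ gives
\[
\alpha(1-1/d)=\chi^2(W_1\|q_{\theta^\circ})\le K\chi,\qquad\text{so}\qquad\alpha\le2K\chi .
\]
Choose $z$ with independent uniform signs $z_{2i}=-z_{2i-1}$, and let $z'$ be an independent copy. Then
\[
\begin{aligned}
1+\chi^2\bigl(\E\,q_{\theta^\circ+hz}^{\otimes Kn}\,\big\|\,q_{\theta^\circ}^{\otimes Kn}\bigr)
&=\E\bigl(1+\alpha h^2\langle z,z'\rangle\bigr)^{Kn}\\
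&\le\exp\bigl(d(Kn\alpha h^2)^2\bigr)\le e^{4/625}.
\end{aligned}
\]
These two laws are thus within total variation $0.05$.

\smallskip\noindent\emph{Hashing separates their $\eta$-neighborhoods.}
Let $g$ be a large power of two depending only on $K$. The public coins partition $[d]$ uniformly at random
into $m=d/g$ blocks of size $g$. Each user applies $\UE_\chi$, on the alphabet $[m]$, to the block containing the input.
Put $s=\sqrt{(\log d)/B}$ and $\Delta=dh^2$. The assumptions give
\[
\chi\le d/\sqrt{\log n}=o(m),\qquad\chi s\le\sqrt2,\qquad s\eta=o(\Delta).
\]

Suppose that $\|\theta-\theta^0\|\le\eta$ for some $\theta^0\in\mathcal H_0\cup\mathcal H_1$. Let $v$ and $v^0$ be the
vectors of block probabilities of $\theta$ and $\theta^0$, each minus $1/m$. Then $\|v-v^0\|\le\eta$ and
$|v^0_j|\le gh\le s$. Under $\mathcal H_0$, $v^0=0$. Under $\mathcal H_1$, the block sums of $z$ are bounded by $g$,
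are pairwise asymptotically independent, and have second moment tending to $g$. Hence
$\sum_j(v_j^0)^2/\Delta\to1$ in probability.

Apply \eqref{eq:mom}, with $b=\lceil16\log d\rceil$, to one third of the messages. With probability $1-o(1)$,
the estimates satisfy
\[
|\widetilde v_j-v_j|\le Cs\sqrt{1+\chi|v_j|}\le C_1s+|v_j|/2\qquad\text{for all }j,
\]
where $C_1$ is absolute. Keep the blocks in $J=\{j:|\widetilde v_j|\le(C_1+3)s\}$. A kept block has $|v_j|\le Cs$.
A discarded block has $|v_j|>2s$, and so $|v_j-v^0_j|>s$. It follows that $Q=\sum_{j\in J}v_j^2$ satisfies
\[
\Bigl|Q-\sum_j(v_j^0)^2\Bigr|\le Cs\|v-v^0\|=o(\Delta).
\]

The other two thirds of the messages give two independent unbiased estimates of $(v_j)_{j\in J}$.
By Lemma~\ref{lem:ue}(ii), each has covariance at most $(C/B)I$. Their inner product has mean $Q$ and variance at most
\[
C\bigl(m/B^2+Q/B\bigr)\le\bigl(CK^4/g+o(1)\bigr)\Delta^2 .
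\]
For $g$ large, comparing it with $\Delta/2$ gives a test that is correct with probability at least $0.9$ on both
$\eta$-neighborhoods.

A simulator with the stated accuracy would turn this into a test based on $W$ that is correct with probability at least $0.65$
throughout $\mathcal H_0\cup\mathcal H_1$. This contradicts the first part of the proof.
\end{proof}

\begin{remark}
The protocol of Theorem~\ref{thm:sharp} belongs to (M1) and (M2). By Lemma~\ref{lem:ue}(iii), it is also
$(\varepsilon,\delta)$ shuffle private when $\chi=n\varepsilon^2/(1000\log(1/\delta))\ge1$, $\varepsilon\le1$ and
$\delta\le e^{-4}$. Since $K$ is arbitrary, the lower bound applies in all three models. For $d\ge B^{1/2}$, the
backward error of Theorem~\ref{thm:main} is at most $2B^\kappa\sqrt{d/B}$. In the range of Theorem~\ref{thm:sharp}, the
two bounds therefore agree up to a factor $B^{\kappa+o(1)}$.
\end{remark}

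\section{Discussion}

The results lead to three conclusions, each within the parameter ranges stated above.

First, the pairwise budget of \cite{Shvets} controls much more than quadratic frequency estimation.
Canonical shuffle privacy forces a truncated version of it, and that bound limits every label-invariant
inference. Strengthening canonical privacy to privacy over all datasets costs only the losses in
Corollary~\ref{cor:universal}.

Second, the mechanism can be chosen before the question. For label-invariant problems that tolerate an $\ell_1$
perturbation of size $\eta$, task-specific channels and public hashing save at most a constant factor in users.
In the local model, the same is true of arbitrary interaction.

Third, some tolerance is required. By Theorem~\ref{thm:sharp}, for problems with tolerance well below
$\sqrt{d/(B\log d)}$, a protocol that breaks the symmetry of the alphabet can outperform every equivariant channel.

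Several questions remain open. We do not know the best dependence of $K$ on $\kappa$. We have not determined
the optimal backward error outside $B^{1/2}\le d\le B^{2/3}$, or whether a universal mechanism that itself uses
hashing can do better inside that range. It would also be interesting to prove a simulation theorem for
fixed datasets, or for a bounded number of messages per user.

\begin{thebibliography}{99}

\bibitem{ACFT} J. Acharya, C. L. Canonne, C. Freitag, and H. Tyagi,
\emph{Test without trust: optimal locally private distribution testing}, AISTATS, 2019. arXiv:1808.02174.

\bibitem{ADOS} J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh,
\emph{A unified maximum likelihood approach for estimating symmetric properties of discrete distributions}, ICML, 2017.

\bibitem{Bittau} A. Bittau et al.,
\emph{Prochlo: strong privacy for analytics in the crowd}, SOSP, 2017.

\bibitem{BN} H. Brenner and K. Nissim,
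\emph{Impossibility of differentially private universally optimal mechanisms}, SIAM J. Comput. \textbf{43} (2014).

\bibitem{BI} C. Butucea and Y. Issartel,
\emph{Locally differentially private estimation of nonlinear functionals of discrete distributions}, 2021. arXiv:2107.03940.

\bibitem{CGKM} L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi,
\emph{On distributed differential privacy and counting distinct elements}, ITCS, 2021. arXiv:2009.09604.

\bibitem{Cheu} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev,
\emph{Distributed differential privacy via shuffling}, EUROCRYPT, 2019.

\bibitem{DKS} I. Diakonikolas, D. M. Kane, and A. Stewart,
\emph{Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures}, FOCS, 2017.

\bibitem{FMT} V. Feldman, A. McMillan, and K. Talwar,
\emph{Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling}, FOCS, 2021. arXiv:2012.12803.

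\bibitem{GKKM} B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi,
\emph{Anonymized histograms in intermediate privacy models}, NeurIPS, 2022. arXiv:2210.15178.

\bibitem{GRS} A. Ghosh, T. Roughgarden, and M. Sundararajan,
\emph{Universally utility-maximizing privacy mechanisms}, SIAM J. Comput. \textbf{41} (2012).

\bibitem{HJW} Y. Han, J. Jiao, and T. Weissman,
\emph{Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance}, COLT, 2018. arXiv:1802.08405.

\bibitem{HS} Y. Han and K. Shiragur,
\emph{On the competitive analysis and high accuracy optimality of profile maximum likelihood}, SODA, 2021.

\bibitem{Iss} Y. Issartel,
\emph{Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums}, 2026. arXiv:2611.25063.

\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath,
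\emph{Extremal mechanisms for local differential privacy}, J. Mach. Learn. Res. \textbf{17} (2016).

\bibitem{Kar} G. A. Karagulyan,
\emph{Probability inequalities for multiplicative sequences of random variables}, Proc. Amer. Math. Soc. \textbf{149} (2021).

\bibitem{NP} \c{S}. Nacu and Y. Peres,
\emph{Fast simulation of new coins from old}, Ann. Appl. Probab. \textbf{15} (2005).

\bibitem{Shvets} A. Shvets,
\emph{Growing alphabets in canonical shuffle experiments: likelihood-ratio laws, estimation bounds, and low-budget equivariant design}, 2026. arXiv:2603.18080.

\bibitem{Tel} S. A. Telyakovskii,
\emph{Two theorems on approximation of functions by algebraic polynomials}, Mat. Sb. \textbf{70} (1966).

\bibitem{VV} G. Valiant and P. Valiant,
\emph{Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs}, STOC, 2011.

\bibitem{WBLJ} T. Wang, J. Blocki, N. Li, and S. Jha,
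\emph{Locally differentially private protocols for frequency estimation}, USENIX Security, 2017.

\bibitem{WY} Y. Wu and P. Yang,
\emph{Minimax rates of entropy estimation on large alphabets via best polynomial approximation}, IEEE Trans. Inform. Theory \textbf{62} (2016).

\end{thebibliography}

\end{document}
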